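# On the selection of generalized Nash equilibria by broadcast alone in linearly coupled aggregative games

Claude

*Autonomous unpublished manuscript*

***Abstract*— Algorithms for optimal equilibrium selection typically require the agents to add a selection term to their updates. We ask what an aggregator can select on its own, when the agents run plain proximal best responses and all receive the same broadcast. For linearly coupled aggregative games with convex local costs, positive semidefinite coupling and a unique multiplier, we show that sufficiently slow zero-mean price pulses lead to a variational equilibrium that nearly maximizes a concave flexibility margin. We then consider games with a common linear cost and strictly convex strategy sets, to which reference points are assigned by a rule that commutes with orthogonal maps. We prove that the equilibrium nearest to the reference points can be enforced to any accuracy in all such games if and only if these points are the Chebyshev centers.**

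## I. Introduction

In an aggregative game, each agent minimizes a cost that depends on its own strategy and on the average strategy of the population. Such games are often solved in a semi-decentralized way: an aggregator measures aggregate quantities and broadcasts prices, and each agent reacts with a proximal best response. For linearly coupled costs, this is the preconditioned proximal point (PPP) method, which converges to a variational generalized Nash equilibrium (v-GNE) [2]. A merely monotone game can have a continuum of v-GNEs, and the limit then depends on the initial condition.

Benenati, Ananduta and Grammatico [1] proposed to minimize a convex function over the v-GNEs by following each PPP iteration with a vanishing gradient step. Related work treats general monotone games [3], Tikhonov schemes [4], [5], gradient tracking over networks [6], and nonlinear coupling constraints [7]. In all these methods, the agents carry out the selection. Each adds a term of its own to its update, which it either computes locally or receives in a private message. An aggregator that can only broadcast prices to agents it cannot reprogram has neither option.

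We therefore ask which equilibria can be selected *by broadcast alone*. To the best of our knowledge, this question has not been studied. At first sight little seems possible, since all v-GNEs share the same prices. However, when a temporary price change pushes an agent against its constraints, the agent does not return to its former strategy once the change is reversed. We use this memory effect to obtain two results.

First, we give an algorithm in which only the aggregator departs from the PPP method. When the multiplier is unique and the phases of the algorithm are long enough, it converges to an exact v-GNE that nearly maximizes the price shock that all agents can absorb (Theorem 1). Second, we determine which reference points the aggregator can steer toward, in games with a common linear cost and strictly convex strategy sets. Among all rules that commute with orthogonal maps, exactly one can be enforced for every population: the center of the largest inscribed ball (Theorem 2). The impossibility part holds even if the aggregator knows the whole game and may use arbitrary prices.

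The mechanism is borrowed from hysteresis and plasticity. With linear costs, a proximal best response is a step of Moreau's sweeping process [8], also known as the stop operator [9]. For intervals, centering by a decaying alternating input is classical demagnetization, see [10], and see [11] for a vector Preisach model. Our energy estimates adapt those behind Melan's shakedown theorem [12] and projection methods [13]. Periodic loads that erase the initial state of a spring network are designed in [14], and walls are used in [15] to shape a swarm under a shared input. What we add is the optimality guarantee for games with nonlinear costs and coupling constraints, and the uniqueness theorem in every dimension.

*Notation:* $B_r\subset\mathbb R^d$ is the closed Euclidean ball of radius $r$ about the origin. For $Q\succ0$, $\|x\|_Q^2=\langle x,Qx\rangle$, and $\operatorname{dist}_Q$ is the associated distance. We write $\boldsymbol x=\operatorname{col}(x_i)$ for stacked vectors and $\operatorname{avg}(\boldsymbol x)=\frac1N\sum_ix_i$. For a compact convex set $K$, we denote its boundary, support function and normal cone by $\partial K$, $h_K$ and $\mathrm N_K$. The Hausdorff distance is $d_{\mathrm H}$.

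## II. Broadcast selection problem in linearly coupled games

Each agent $i\in\mathcal I:=\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^d$ to minimize

$$J_i(x_i,\boldsymbol x_{-i})=f_i(x_i)+\tfrac1{2N}\langle Cx_i,x_i\rangle+\tfrac1N\textstyle\sum_{j\ne i}\langle Cx_j,x_i\rangle,\tag{1}$$

subject to the coupling constraint $A\boldsymbol x:=\sum_iA_ix_i\le b$. Let $\mathcal X:=\prod_i\mathcal X_i$.

**Assumption 1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is convex, each $\mathcal X_i$ is compact and convex, $C=C^\top\succeq0$, and $A\boldsymbol x<b$ for some $\boldsymbol x\in\mathcal X$.*

The game mapping $\operatorname{col}(\partial f_i(x_i)+C\operatorname{avg}(\boldsymbol x))$ is then monotone, so these games form a subclass of those in [1]. The v-GNEs and their multipliers are the saddle points of

$$\textstyle\sum_if_i(x_i)+\frac N2\langle C\operatorname{avg}(\boldsymbol x),\operatorname{avg}(\boldsymbol x)\rangle+\langle\lambda,A\boldsymbol x-b\rangle$$

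over $\boldsymbol x\in\mathcal X$ and $\lambda\ge0$. They form a product $\mathcal X^\star\times\Lambda^\star$ of nonempty compact convex sets.

In each round, the aggregator broadcasts a price $\pi\in\mathbb R^d$ and a multiplier $\lambda$, and every agent responds with

$$x_i^+=\underset{y\in\mathcal X_i}{\operatorname{argmin}}\ f_i(y)+\langle\pi+A_i^\top\lambda,y\rangle+\tfrac12\|y-x_i\|_{M_i}^2,\tag{2}$$

where $M_i:=\rho_iI+C/N$ and $\rho_i>0$. This rule is never altered in this paper. The PPP method is the case in which the aggregator uses

$$\pi=C\operatorname{avg}(\boldsymbol x),\qquad\lambda^+=\operatorname{proj}_{\ge0}\big(\lambda+\tau(A(2\boldsymbol x^+-\boldsymbol x)-b)\big).\tag{3}$$

Indeed, (2)–(3) spell out the resolvent in [1, Eq. (14)], which we denote by $\mathcal T$. Let $M:=\operatorname{diag}(M_i)$.

**Assumption 2.** *The step sizes satisfy*

$$\Gamma:=\begin{bmatrix}M-\frac1N\mathbf 1\mathbf 1^\top\otimes C&-A^\top\\-A&\tau^{-1}I\end{bmatrix}\succ0.$$

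This holds under [1, Assm. 5]. The map $\mathcal T$ is then firmly nonexpansive in $\|\cdot\|_\Gamma$, with fixed point set $\mathcal X^\star\times\Lambda^\star$, and its powers $\mathcal T^k$ converge pointwise to a map $\mathcal T^\infty$ with values in this set [2], [16, Ch. 5]. By nonexpansiveness, the convergence is uniform on compact sets.

**Lemma 1.** *Let Assumptions 1–2 hold. The price $C\operatorname{avg}(\boldsymbol x)$ takes a single value $\pi^\star$ on $\mathcal X^\star$. Moreover, if $\lambda\in\Lambda^\star$ and $\mathcal T^\infty(\boldsymbol y,\lambda)=(\boldsymbol y',\lambda')$, then $\|\boldsymbol y'-\boldsymbol z\|_M\le\|\boldsymbol y-\boldsymbol z\|_M$ for all $\boldsymbol z\in\mathcal X^\star$.*

## III. Equilibrium selection by price pulses

### A. Selection of the most flexible equilibrium

At the equilibrium prices, agent $i$ is indifferent among the points of

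$$K_i(\lambda):=\underset{y\in\mathcal X_i}{\operatorname{argmin}}\ f_i(y)+\langle\pi^\star+A_i^\top\lambda,y\rangle,\qquad\lambda\in\Lambda^\star.$$

**Assumption 3.** *The sets $K_i:=K_i(\lambda)$ do not depend on $\lambda\in\Lambda^\star$, and at least one of them is not a singleton.*

This holds whenever the multiplier is unique and the v-GNE is not. Let $\boldsymbol K:=\prod_iK_i\supseteq\mathcal X^\star$, let $\mathcal V$ be the subspace parallel to its affine hull, and let $\Pi$ be the $M$-orthogonal projector onto $\mathcal V$. For $u\in\mathbb R^d$, set $Gu:=\operatorname{col}(M_i^{-1}u)$ and $H:=\Pi G$. Agents confined to $\boldsymbol K$ answer a price cut $u$ by moving by $Hu$, provided that this keeps them in $\boldsymbol K$. We thus define the *margin* of $\boldsymbol x\in\boldsymbol K$ as

$$\mu(\boldsymbol x):=\max\{r\ge0\mid\boldsymbol x+HB_r\subseteq\boldsymbol K\}.\tag{4}$$

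The margin is concave, so maximizing it over $\mathcal X^\star$ is a convex selection problem. If every $K_i$ has interior points and $M$ is a multiple of the identity, then $\mu(\boldsymbol x)$ is proportional to $\min_i\operatorname{dist}(x_i,\partial K_i)$.

Fix $R\ge\|M\|\operatorname{diam}(\mathcal X)$, an integer $n\ge1$, and a finite set $E$ of unit vectors with $B_{1-1/n}\subseteq\operatorname{conv}E$. A *block* of amplitude $r$ is the list $(re)_{e\in E}$. The *pulse list* consists of $n^3$ blocks of each amplitude $R,\ R(1-\frac1n),\ \dots,\ R/n$, in this order.

---

**Algorithm 1** v-GNE selection by broadcast

**Initialization.** Take any $\boldsymbol x\in\mathcal X$, set $\lambda=0$, and fix integers $L,\bar k\ge1$.

**For each $u$ in the pulse list:**

1) Run $\bar k$ PPP iterations. Store $\bar\pi=C\operatorname{avg}(\boldsymbol x)$.
2) With $\lambda$ frozen, broadcast $\bar\pi-u/L$ for $L$ rounds and then $\bar\pi+u/L$ for $L$ rounds.

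**After the last pulse,** run the PPP method indefinitely.

---

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $R$, $n$ and $E$ as above. For every sufficiently large $L$ there is $k_0$ such that, for all $\bar k\ge k_0$ and all initial strategies in $\mathcal X$, Algorithm 1 converges to a v-GNE $\boldsymbol x^\infty$ with*

$$\mu(\boldsymbol x^\infty)\ge\max_{\boldsymbol x\in\mathcal X^\star}\mu(\boldsymbol x)-\frac{5R}{n}.$$

**Remark 1.** *The aggregator observes only $\operatorname{avg}(\boldsymbol x)$ and $A\boldsymbol x$, and it never evaluates $\mu$. The broadcast prices differ from $\bar\pi$ by at most $R/L$. The strategies, however, can move far during a pulse and may then violate the coupling constraint.*

**Remark 2.** *The thresholds for $L$ and $\bar k$ depend on the game, and we do not quantify them. The bound is informative only if some v-GNE lies in the relative interior of $\boldsymbol K$, since otherwise $\mu$ vanishes on $\mathcal X^\star$.*

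### B. Algorithm derivation

Let $\mathbb D:=\{\boldsymbol v\in\mathcal V\mid\|\boldsymbol v\|_M\le1\}$. Up to a small error, a slow pulse either is absorbed or brings the agents closer to every profile that absorbs it with room to spare.

**Lemma 2.** *Let Assumptions 1 and 3 hold. There are numbers $\varepsilon_L\to0$ with the following property. Let $\boldsymbol x\in\boldsymbol K$, $\lambda\in\Lambda^\star$ and $u\in B_R$, and let $\boldsymbol y$ be the outcome of Step 2 from $\boldsymbol x$ with $\bar\pi=\pi^\star$. Then there is $q\ge0$ such that*

$$\|\boldsymbol y-\boldsymbol x\|_M\le q+\varepsilon_L,\qquad\operatorname{dist}_M(\boldsymbol x+Hu,\boldsymbol K)\le q+\varepsilon_L,\tag{5}$$

*and, whenever $\alpha\ge0$ and $\boldsymbol z+[0,1]Hu+\alpha\mathbb D\subseteq\boldsymbol K$,*

$$\|\boldsymbol y-\boldsymbol z\|_M^2\le\|\boldsymbol x-\boldsymbol z\|_M^2-2\alpha q+\varepsilon_L.\tag{6}$$

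By Lemma 1, the PPP iterations between pulses do not undo this progress. The useful amplitudes lie just below the optimal margin, which is unknown. Sweeping the amplitudes downward passes through them, and the smaller pulses that follow do little harm.

**Lemma 3.** *Let Assumptions 1 and 3 hold, let $Z\subseteq\boldsymbol K$ be nonempty, compact and convex, and let $u^1,\dots,u^J$ be the pulse list. There is $\varepsilon>0$ with the following property. Suppose that $\boldsymbol x^0,\dots,\boldsymbol x^J\in Z$, and that each triple $(\boldsymbol x,\boldsymbol y,u)=(\boldsymbol x^{j-1},\boldsymbol x^j,u^j)$ satisfies (5), and (6) for $\boldsymbol z\in Z$, with some $q_j\ge0$ and with $\varepsilon$ in place of $\varepsilon_L$. Then $\mu(\boldsymbol x^J)\ge\max_Z\mu-4R/n$.*

## IV. Enforceable reference points

A standard selection function, used in [1, Sec. IV], is the distance from reference points. We now ask which reference points are within the reach of an aggregator with unlimited information.

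**Definition 1.** *A v-GNE $\boldsymbol x^\star$ is* enforceable *if, for all initial strategies in $\mathcal X$ and every $\varepsilon>0$, some sequence of broadcasts makes the iterates of (2) converge to a v-GNE within distance $\varepsilon$ of $\boldsymbol x^\star$. The broadcasts may depend on the game and on the initial strategies.*

Fix $d\ge1$. Let $\mathcal K$ be the family of strictly convex bodies in $\mathbb R^d$, that is, compact convex sets with nonempty interior and no segment in their boundary. Each contains a unique largest ball, whose center is its *Chebyshev center*. Indeed, the ball midway between two distinct largest balls would lie in the interior.

Let $\mathcal G$ be the class of games (1) with any number of agents, $\mathcal X_i\in\mathcal K$, $C=I$, no coupling constraint, a common $\rho_i=\rho\ge1$, and $f_i=-\langle\sigma,\cdot\rangle$ for some $\sigma\in\mathbb R^d$. The v-GNEs are the minimizers of $\|\operatorname{avg}(\boldsymbol x)-\sigma\|$ over $\mathcal X$, and (2) becomes

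$$x_i^+=\operatorname{proj}_{\mathcal X_i}(x_i+v),\qquad v=(\sigma-\pi)/(\rho+1/N).\tag{7}$$

The aggregator thus chooses an arbitrary input $v$, common to all agents.

**Definition 2.** *A* reference rule *is a map $c:\mathcal K\to\mathbb R^d$ such that $c(K)\in K$ and $c(QK)=Qc(K)$ for all $K\in\mathcal K$ and all orthogonal matrices $Q$.*

We assume neither continuity nor compatibility with translations or scalings.

**Theorem 2.** *For a reference rule $c$, the following are equivalent:*

*(i) In every game in $\mathcal G$, the v-GNE that minimizes $\sum_i\|x_i-c(\mathcal X_i)\|^2$ is enforceable.*

*(ii) In every game in $\mathcal G$ for which $\operatorname{col}(c(\mathcal X_i))$ is a v-GNE, this v-GNE is enforceable.*

*(iii) For every $K\in\mathcal K$, $c(K)$ is the Chebyshev center of $K$.*

**Remark 3.** *Statement (ii) is necessary for enforcing any selection function whose unique minimizer over $\mathcal X$ is $\operatorname{col}(c(\mathcal X_i))$. With $c(K)=\operatorname{proj}_K(0)$, it follows that the minimum-norm v-GNE is not enforceable in general. For $d\ge2$, neither is the v-GNE nearest to the centroids or to the Steiner points.*

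The main step is that (ii) implies (iii). Given inputs $v_1,\dots,v_T$ and $K\in\mathcal K$, let $y_0(K)$ be the point of $K$ with the largest first coordinate, and let

$$y_t(K):=\operatorname{proj}_K(y_{t-1}(K)+v_t).\tag{8}$$

Agents with similar sets cannot be driven apart, however long the input.

**Lemma 4.** *For each $K\in\mathcal K$ there is a function $\psi_K$, with $\psi_K(\eta)\to0$ as $\eta\downarrow0$, such that $\|y_t(K)-y_t(K')\|\le\psi_K(\eta)$ for all inputs, all $t$, and all $K'\in\mathcal K$ with $d_{\mathrm H}(K,K')\le\eta$.*

This yields one sequence of inputs that serves all bodies at once. By testing it on balls, and on balls with a small cap removed, we show that the cumulative input must visit every direction at every decreasing amplitude. Such an input drives each agent to its Chebyshev center.

## V. Illustrative example

Consider the game in $\mathcal G$ with $d=1$, $\mathcal X_1=[0,2]$, $\mathcal X_2=[2,6]$, $\sigma=5/2$ and $\rho=3/2$, so that $M_i=2$. Its v-GNEs are $(s,5-s)$ for $s\in[0,2]$, with margin $2\min\{s,2-s\}$. The margin is largest at $(1,4)$, the pair of Chebyshev centers.

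Start at the minimum-norm v-GNE $(2,3)$, where the PPP method would stay forever. The pulse $u=2$ with $L=1$ takes the agents to $(2,4)$ and then to $(1,3)$, from which the PPP method converges to $(1.5,3.5)$. The pulse $u=-2$ is absorbed. After $j$ such blocks, $s=1+2^{-j}$.

Conversely, (7) preserves the inequalities $2\le x_2-x_1\le4$ for every $v$. Hence, from $(1,4)$, no broadcasts lead to a v-GNE with $s>3/2$. The minimum-norm v-GNE can be left, but it cannot be regained.

## VI. Conclusion

Under Assumptions 1–3, an aggregator can select a v-GNE of nearly maximal margin without changing the agents' updates and without addressing them individually. In the class $\mathcal G$, the Chebyshev center is the only reference rule that it can always enforce. We leave open the least number of broadcasts needed for a given accuracy, and the description of all enforceable v-GNEs of a fixed game with $d\ge2$.

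## Appendix

### A. Proof of Lemma 1

Let $\boldsymbol x,\boldsymbol x'\in\mathcal X^\star$ and $\lambda,\lambda'\in\Lambda^\star$. The point $x_i$ minimizes $f_i+\langle C\operatorname{avg}(\boldsymbol x)+A_i^\top\lambda,\cdot\rangle$ over $\mathcal X_i$, and the analogous statement holds for $\boldsymbol x'$ with the same $\lambda$. Adding these optimality inequalities gives $\langle C\operatorname{avg}(\boldsymbol x-\boldsymbol x'),\operatorname{avg}(\boldsymbol x-\boldsymbol x')\rangle\le0$. Hence $C\operatorname{avg}(\boldsymbol x-\boldsymbol x')=0$.

Complementarity holds for all four primal-dual pairs, so $\langle\lambda-\lambda',A(\boldsymbol x-\boldsymbol x')\rangle=0$. Therefore

$$\|(\boldsymbol x-\boldsymbol x',\lambda-\lambda')\|_\Gamma^2=\|\boldsymbol x-\boldsymbol x'\|_M^2+\tau^{-1}\|\lambda-\lambda'\|^2.$$

In the notation of the lemma, $(\boldsymbol z,\lambda)$ is a fixed point of $\mathcal T$. Since $C\succeq0$, we obtain

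$$\|\boldsymbol y'-\boldsymbol z\|_M\le\|(\boldsymbol y'-\boldsymbol z,\lambda'-\lambda)\|_\Gamma\le\|(\boldsymbol y-\boldsymbol z,0)\|_\Gamma\le\|\boldsymbol y-\boldsymbol z\|_M.\qquad\blacksquare$$

### B. Proof of Lemma 2

In Appendices B and C, inner products, norms and distances of profiles are those induced by $M$, and $D$ is the corresponding diameter of $\mathcal X$.

Let $g(\boldsymbol y)$ be $\sum_i\big(f_i(y_i)+\langle\pi^\star+A_i^\top\lambda,y_i\rangle\big)$ minus its minimum over $\mathcal X$. Put $\boldsymbol h_t=Gu/L$ for $t\le L$ and $\boldsymbol h_t=-Gu/L$ for $L<t\le2L$. The iterates start at $\boldsymbol y_0=\boldsymbol x$, and $\boldsymbol y_t$ minimizes $g+\frac12\|\cdot-\boldsymbol y_{t-1}-\boldsymbol h_t\|^2$ over $\mathcal X$. Thus $\boldsymbol\nu_t:=\boldsymbol y_{t-1}+\boldsymbol h_t-\boldsymbol y_t$ satisfies

$$\langle\boldsymbol\nu_t,\boldsymbol y_t-\boldsymbol p\rangle\ge g(\boldsymbol y_t)\ge0\qquad\text{for all }\boldsymbol p\in\boldsymbol K.\tag{9}$$

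It follows that

$$\operatorname{dist}(\boldsymbol y_t,\boldsymbol K)^2\le\big(\operatorname{dist}(\boldsymbol y_{t-1},\boldsymbol K)+\|\boldsymbol h_t\|\big)^2-2g(\boldsymbol y_t).$$

Let $\eta>0$. By compactness and Assumption 3, there is $\gamma>0$ such that $g\ge\gamma$ at all points of $\mathcal X$ at distance at least $\eta$ from $\boldsymbol K$, for all $\lambda\in\Lambda^\star$. For large $L$ we have $2D\|\boldsymbol h_t\|+\|\boldsymbol h_t\|^2\le2\gamma$, and then $\operatorname{dist}(\boldsymbol y_t,\boldsymbol K)\le\max\{\eta,\operatorname{dist}(\boldsymbol y_{t-1},\boldsymbol K)\}$. Hence $\operatorname{dist}(\boldsymbol y_t,\boldsymbol K)\le\eta_L$ for numbers $\eta_L\to0$ that do not depend on $\boldsymbol x,\lambda,u,t$.

Define $q:=\sum_t\|\Pi\boldsymbol\nu_t\|$ and $\boldsymbol s_t:=\sum_{t'\le t}\Pi\boldsymbol h_{t'}\in[0,1]Hu$. The component of $\boldsymbol y_t-\boldsymbol x-\boldsymbol s_t$ in $\mathcal V$ is $-\sum_{t'\le t}\Pi\boldsymbol\nu_{t'}$, and its orthogonal component has norm at most $\eta_L$. So $\|\boldsymbol y_t-\boldsymbol x-\boldsymbol s_t\|\le q+\eta_L$. Taking $t=2L$ and $t=L$ gives (5) with error $2\eta_L$.

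For (6), let $\boldsymbol e_t:=\boldsymbol y_t-\boldsymbol z-\boldsymbol s_t$, so that $\boldsymbol e_t+\boldsymbol\nu_t=\boldsymbol e_{t-1}+(I-\Pi)\boldsymbol h_t$. Applying (9) to all $\boldsymbol p\in\boldsymbol z+\boldsymbol s_t+\alpha\mathbb D$ gives $\langle\boldsymbol\nu_t,\boldsymbol e_t\rangle\ge\alpha\|\Pi\boldsymbol\nu_t\|$. Since $\|(I-\Pi)\boldsymbol e_{t-1}\|\le\eta_L$,

$$\|\boldsymbol e_t\|^2+2\alpha\|\Pi\boldsymbol\nu_t\|\le\|\boldsymbol e_{t-1}\|^2+2\eta_L\|\boldsymbol h_t\|+\|\boldsymbol h_t\|^2.$$

Summing over $t$ gives (6) with error $4\eta_L\|Gu\|+2\|Gu\|^2/L$, which tends to zero uniformly in $u\in B_R$. ∎

### C. Proof of Lemma 3

Let $\kappa:=\lambda_{\max}(M)^{-1/2}$, so that $D/\kappa\le R$. For $\boldsymbol v\in\mathbb D$, we have $\kappa M_iv_i\in B_1$, and the $i$-th block of $H$ maps this vector to $\kappa v_i$. Since $\boldsymbol K$ is a product, for $r,a\ge0$,

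$$\mu(\boldsymbol z)\ge r+a\ \Longrightarrow\ \boldsymbol z+HB_r+\kappa a\mathbb D\subseteq\boldsymbol K.\tag{10}$$

Consequently, $\mu$ is $(1/\kappa)$-Lipschitz on $\boldsymbol K$, and $\mu\le R$.

Put $a:=R/n$, and let $\boldsymbol z^\star$ attain $\mu^\star:=\max_Z\mu$. It suffices to prove $\mu(\boldsymbol x^J)\ge\mu^\star-\frac72a$ when $\varepsilon=0$. Indeed, the left-hand sides in (5) are bounded, so the $q_j$ can be truncated at a fixed constant. Counterexamples with $\varepsilon\to0$ would then have a limit point that violates this bound.

We may assume $\mu^\star\ge2a$. Let $r$ be the amplitude with $\mu^\star-2a<r\le\mu^\star-a$. By (10), inequality (6) applies to all pulses of amplitude $r$, with $\boldsymbol z=\boldsymbol z^\star$ and $\alpha=\kappa a$. Summing it shows that, in one of the $n^3$ blocks of this amplitude, the sum $Q$ of the $q_j$ satisfies

$$Q\le D^2/(2\kappa an^3).$$

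Let $\boldsymbol x$ be the profile at the start of that block. By (5) and the triangle inequality, $\boldsymbol x+rHe\in\boldsymbol K+Q\mathbb D$ for every $e\in E$. Define

$$\boldsymbol z:=(1-\beta)\boldsymbol x+\beta\boldsymbol z^\star\in Z,\qquad\beta:=Q/(Q+\kappa a).$$

Write $\boldsymbol x+rHe=\boldsymbol p+Q\boldsymbol v$ with $\boldsymbol p\in\boldsymbol K$ and $\boldsymbol v\in\mathbb D$. By (10),

$$\boldsymbol z+rHe=(1-\beta)\boldsymbol p+\beta(\boldsymbol z^\star+rHe+\kappa a\boldsymbol v)\in\boldsymbol K.\tag{11}$$

Hence $\mu(\boldsymbol z)\ge(1-\frac1n)r\ge r-a$. Moreover, (6) applies to $\boldsymbol z$ with $\alpha=0$ for every pulse from that block onward. Thus $\|\boldsymbol x^J-\boldsymbol z\|\le\|\boldsymbol x-\boldsymbol z\|\le\beta D$. Finally,

$$\frac{\beta D}\kappa\le\frac{QD}{\kappa^2a}\le\frac{R^3}{2a^2n^3}=\frac a2,$$

so $\mu(\boldsymbol x^J)\ge r-\frac32a\ge\mu^\star-\frac72a$. ∎

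### D. Proof of Theorem 1

The final phase converges to a v-GNE. First suppose that Step 1 applies $\mathcal T^\infty$ in place of $\mathcal T^{\bar k}$. Let $\boldsymbol x^{j-1}$ be the profile just before the $j$-th pulse, and let $\boldsymbol x^J$ be the final limit. Each pulse then starts in $\mathcal X^\star\times\Lambda^\star$ with $\bar\pi=\pi^\star$, so Lemma 2 applies.

By Lemma 1, inequalities (5), and (6) for $\boldsymbol z\in\mathcal X^\star$, remain valid when $\boldsymbol y$ is replaced by $\boldsymbol x^j$. For all large $L$, Lemma 3 with $Z=\mathcal X^\star$ gives $\mu(\boldsymbol x^J)\ge\max_{\mathcal X^\star}\mu-4R/n$, whatever the initial strategies.

Now fix such an $L$. Each pulse is a continuous map of $(\boldsymbol x,\lambda)$, and $\mathcal T^{\bar k}\to\mathcal T^\infty$ uniformly on compact sets. Since there are finitely many pulses, $\boldsymbol x^\infty\to\boldsymbol x^J$ as $\bar k\to\infty$, uniformly in the initial strategies. The Lipschitz continuity of $\mu$ completes the proof. ∎

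### E. Proof of Lemma 4

Let $\psi_K(\eta)$ be $\eta$ plus the supremum, over unit vectors $e$, of the diameter of the cap $\{y\in K\mid\langle y,e\rangle\ge h_K(e)-2\eta\}$. It tends to zero with $\eta$ by compactness and strict convexity. For $y\in K$, $y'\in K'$ and a unit vector $e$,

$$\min\{\langle y,e\rangle,\langle y',e\rangle\}\ge h_K(e)-\eta\ \Longrightarrow\ \|y-y'\|\le\psi_K(\eta),\tag{12}$$

because $y$ and $\operatorname{proj}_K(y')$ both lie in the cap. Since $h_{K'}(e)\ge h_K(e)-\eta$, this settles $t=0$.

Let $\Delta_t:=y_t(K)-y_t(K')$. For $t\ge1$, we have $\Delta_{t-1}=\Delta_t+\nu-\nu'$ with $\nu\in\mathrm N_K(y_t(K))$ and $\nu'\in\mathrm N_{K'}(y_t(K'))$. If $\langle\nu,\Delta_t\rangle\ge0\ge\langle\nu',\Delta_t\rangle$, then $\|\Delta_t\|\le\|\Delta_{t-1}\|$. Otherwise, (12) applies with $e=\nu/\|\nu\|$ or $e=\nu'/\|\nu'\|$, according to which inequality fails. The claim follows by induction. ∎

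### F. Proof of Theorem 2: (iii) implies (i), and (i) implies (ii)

The second implication is immediate. For the first, let $S:=\frac1N\sum_i\mathcal X_i$.

If $\sigma\notin\operatorname{int}S$, all v-GNEs have the average $\operatorname{proj}_S(\sigma)\in\partial S$. Each $x_i$ then maximizes over $\mathcal X_i$ a nonzero linear function that supports $S$ at this point. By strict convexity the v-GNE is unique, and the PPP method enforces it.

If $\sigma\in\operatorname{int}S$, then $\pi^\star=\sigma$ and $K_i=\mathcal X_i$. The constraint $\operatorname{avg}(\boldsymbol x)=\sigma$ of the selection problem admits a Lagrange multiplier. Hence the optimal v-GNE has the form $x_i^\star=\operatorname{proj}_{\mathcal X_i}(c(\mathcal X_i)+v^\star)$, with $v^\star$ independent of $i$.

Broadcast the pulses around $\bar\pi=\sigma$, omitting Step 1. At fixed prices the agents are decoupled, so the proofs of Lemmas 2 and 3 apply to each agent alone, with $Z=\mathcal X_i$ and margin $(\rho+1/N)\operatorname{dist}(x_i,\partial\mathcal X_i)$. This margin is continuous and has the unique maximizer $c(\mathcal X_i)$. For large $n$ and $L$, every agent therefore ends arbitrarily close to $c(\mathcal X_i)$.

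One more round with input $v^\star$ brings the profile arbitrarily close to $\boldsymbol x^\star$. By Lemma 1, the PPP method then converges to a v-GNE that is no farther from $\boldsymbol x^\star$. ∎

### G. Proof of Theorem 2: (ii) implies (iii)

We use two standard facts.

- Every sequence of subsets of a Euclidean space that contain the origin has a subsequence converging to a closed set in the Painlevé–Kuratowski sense [17, Thm. 4.18]. This means that all cluster points of sequences drawn from the sets lie in the limit set, and every point of the limit set is the limit of such a sequence.
- A locally bounded map from $(0,\infty)$ to the nonempty compact subsets of $\mathbb R^d$ with closed graph is $d_{\mathrm H}$-continuous at a dense set of points [18].

**Step 1: One sequence of inputs for all bodies.** For any finite family in $\mathcal K$, choosing $\sigma$ as the average of its reference points makes these points a v-GNE. By (ii), some finite input brings (8) arbitrarily close to $c(K)$ for all members $K$ at once. Applied to pairs, this and Lemma 4 give $\|c(K)-c(K')\|\le\psi_K(\eta)$ whenever $d_{\mathrm H}(K,K')\le\eta$.

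Take a dense sequence in $\mathcal K$. Let the $k$-th input, of length $T$, bring its first $k$ members within $1/k$ of their reference points. By Lemma 4,

$$y_T(K)\to c(K)\quad\text{as }k\to\infty,\qquad\text{for every }K\in\mathcal K.$$

We suppress the index $k$. From now on, limits and $o(1)$ refer to $k\to\infty$ unless stated otherwise. Define

$$U_t:=-\sum_{t'>t}v_{t'},\qquad\ell_t:=\max_{t'\ge t}\|U_{t'}\|,\qquad w_t(K):=y_t(K)-U_t.$$

The *level* $\ell_t$ is nonincreasing in $t$. Omitting the argument $K$, we have

$$w_t=\operatorname{proj}_{K-U_t}(w_{t-1}),\qquad\nu_t:=w_{t-1}-w_t\in\mathrm N_K(y_t),\qquad w_T\to c(K).$$

Pass to a subsequence along which the sets $\{(\ell_t,U_t)\mid0\le t\le T\}$ converge to a closed set $P$. Further subsequences have the same limit. Define

$$P_r:=\{\xi\mid(r,\xi)\in P\},\qquad\Sigma_r:=P_r\cap\partial B_r,\qquad\mathcal U_r:=\textstyle\bigcup_{s\le r}P_s.$$

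These are compact subsets of $B_r$, and $\mathcal U_r\cap\partial B_r=\Sigma_r$. Our goal is to prove $\Sigma_r=\partial B_r$.

**Step 2: Three properties.**

(a) *If $c(K)=0$ and $t_K$ is the last time with $y_t(K)\in\partial K$, then $w_t(K)=w_T(K)=o(1)$ for all $t\ge t_K$.*

This time exists because $y_0(K)\in\partial K$, and $\nu_t=0$ for $t>t_K$. By symmetry, $c(B_r)=0$. For $K=B_r$, property (a) gives $\|U_{t_K}\|\to r$ and $\ell_{t_K}\to r$. Hence $\Sigma_r\ne\varnothing$ for every $r>0$. Each of the maps $r\mapsto P_r$ and $r\mapsto\Sigma_r$ therefore has a dense set of continuity points.

(b) *For every open set $O\supseteq\mathcal U_r$, there is $r'>r$ such that, for large $k$, $\ell_t\le r'$ implies $U_t\in O$.*

Otherwise, a cluster point of offending points $U_t$ would lie in $\mathcal U_r\setminus O$.

(c) *Suppose that $a>0$ and that, for large $k$,*

$$z+U_t+B_a\subseteq K\quad\text{whenever }\ell_t\le r'.\tag{13}$$

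*Let $I\subseteq(0,r')$ be a nonempty open interval and let $\theta>0$. Then there are $s\in I$, $w\in\mathbb R^d$ and, along a subsequence, times $\hat t$ with $\ell_{\hat t}\to s$ and $w_{\hat t}\to w$, such that*

$$w+P_s\subseteq K+B_\theta,\qquad\|c(K)-z\|\le\|w-z\|\le\operatorname{diam}K.\tag{14}$$

To see this, consider the times with $\ell_t\le r'$. By (13), $\|w_t-z\|\le\operatorname{diam}K$ and $\langle\nu_t,w_t-z\rangle\ge a\|\nu_t\|$, so

$$\|w_t-z\|^2\le\|w_{t-1}-z\|^2-2a\|\nu_t\|.\tag{15}$$

The path $(w_t)$ over these times thus has length at most $(\operatorname{diam}K)^2/(2a)$. Choose more than $(\operatorname{diam}K)^2/(2a\theta)$ disjoint open subintervals of $I$. The times with level in a given subinterval are consecutive. For one subinterval and infinitely many $k$, the corresponding piece of the path has length at most $\theta$.

Take $s$ in this subinterval and times $\hat t$ with $\ell_{\hat t}\to s$, and pass to a subsequence with $w_{\hat t}\to w$. For each $\xi\in P_s$, there are times with $(\ell_t,U_t)\to(s,\xi)$. They satisfy $w_t+U_t\in K$ and, eventually, $\|w_t-w_{\hat t}\|\le\theta$. This proves the inclusion in (14). The remaining inequality $\|c(K)-z\|\le\|w-z\|$ follows from (15).

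**Step 3: $0\in\operatorname{conv}\Sigma_r$ for every $r>0$.** The set of such $r$ is closed in $(0,\infty)$, so we may assume that $\Sigma$ is continuous at $r$. Suppose that the claim fails. Then there are a unit vector $e$ and $\gamma>0$ with $\langle\xi,e\rangle\ge2\gamma r$ for all $\xi\in\Sigma_r$.

Take $K=B_r$. The points of $\mathcal U_r$ with $\langle\xi,e\rangle\le\gamma r$ form a compact subset of $\operatorname{int}B_r$. Hence $\mathcal U_r-\beta e\subset\operatorname{int}B_r$ for small $\beta>0$. By (b), condition (13) holds with $z=-\beta e$ and some $r'>r$.

For $\eta>0$, property (a) for $B_{r+2\eta}$ and Lemma 4 give

$$\|y_t(K)-U_t\|=\|w_t(K)\|\le\psi_K(2\eta)+o(1)\quad\text{whenever }\ell_t\le r+\eta.$$

If $\nu_t\ne0$ at such a time, then $y_t\in\partial B_r$ and $\nu_t/\|\nu_t\|=y_t/r$. By (b), $y_t$ is arbitrarily close to $\mathcal U_r$ for small $\eta$ and large $k$. Being on $\partial B_r$, it is then close to $\Sigma_r$. We can therefore fix $\eta\in(0,r'-r)$ such that, for large $k$:

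- each such vector $\nu_t/\|\nu_t\|$ lies within $\gamma/2$ of $\Sigma_r/r$;
- $d_{\mathrm H}(\Sigma_s/s,\Sigma_r/r)\le\gamma/2$ for all $s\in[r,r+\eta]$.

Apply (c) with $I=(r+\eta/2,r+\eta)$ and $\theta=\eta/4$. The vector $p:=w_{\hat t}-w_T=\sum_{t>\hat t}\nu_t$ tends to $w$, and $\|p\|\ge\langle p,e\rangle\ge\gamma\sum_{t>\hat t}\|\nu_t\|$. Thus

$$\sum_{t>\hat t}\langle\nu_t,p\rangle=\|p\|^2\ge\gamma\|p\|\sum_{t>\hat t}\|\nu_t\|.$$

If $p\ne0$, some nonzero $\nu_t$ satisfies $\langle\nu_t/\|\nu_t\|,p\rangle\ge\gamma\|p\|$. This unit vector lies within $\gamma$ of $\Sigma_s/s$, so $\max_{\xi\in\Sigma_s}\langle\xi,p\rangle\ge0$. The same holds if $p=0$.

In the limit, $\langle\xi,w\rangle\ge0$ for some $\xi\in\Sigma_s$. Then $\|w+\xi\|\ge s>r+\theta$, which contradicts (14).

**Step 4: A missing direction would hide a cut.** Suppose that $re_0\notin\Sigma_r$ for some $r>0$ and some unit vector $e_0$. For $0<\delta<r$ and a unit vector $e$, define the cut ball

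$$K_{\delta,e}:=B_r\cap(B_{r+\delta}-re)\in\mathcal K.$$

It contains $B_\delta$ and lies in the half-space $\langle\cdot,e\rangle\le\delta$.

Since $re_0\notin\mathcal U_r$, there is $\delta_0\in(0,r)$ with $\|\xi+re_0\|\le r+\delta_0$ for all $\xi\in\mathcal U_r$. Let $\delta\in(\delta_0,r)$. For every small $\theta>0$, we have $\mathcal U_{r-\theta}\subset\operatorname{int}K_{\delta,e_0}$. By (b), we may apply (c) to this body with $z=0$ and $I=(r-2\theta,r-\theta)$.

We obtain $w+\Sigma_s\subseteq B_{r+\theta}$. By Step 3, some $\xi\in\Sigma_s$ has $\langle w,\xi\rangle\ge0$, so

$$\|c(K_{\delta,e_0})\|^2\le\|w\|^2\le(r+\theta)^2-(r-2\theta)^2.$$

Let $\theta\downarrow0$. Since $c$ commutes with orthogonal maps,

$$c(K_{\delta,e})=0\qquad\text{for all }\delta\in(\delta_0,r)\text{ and all unit vectors }e.\tag{16}$$

**Step 5: A cut facing a visited direction is felt.** We show that (16) is impossible. Fix $\delta\in(\delta_0,r)$ at which $s\mapsto P_s$ is continuous. Let $a:=(r-\delta)/4$ and $0<\theta<a^2/(16r)$. Choose $0<\eta<\min\{a,\delta\}$ such that $d_{\mathrm H}(P_s,P_\delta)\le\theta$ whenever $|s-\delta|\le\eta$.

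Pick $\xi\in\Sigma_{\delta+\eta/2}$, and set $e:=\xi/\|\xi\|$ and $K:=K_{\delta,e}$. This body contains the ball of radius $\delta+2a$ about $z:=-2ae$, so (13) holds with $r'=\delta+a$. Apply (c) with $I=(\delta+\eta/2,\delta+\eta)$ and this $\theta$.

Call the times with $|\ell_t-\delta|\le\eta$ the *window*. For large $k$, every $U_t$ in the window lies within $\theta$ of $\bigcup_{|s'-\delta|\le\eta}P_{s'}$, and hence within $3\theta$ of $P_s$. By (14), $w+U_t\in K+B_{4\theta}$. As in (11), the point

$$w':=(1-\beta)w+\beta z,\qquad\beta:=4\theta/(a+4\theta),$$

satisfies $w'\in K-U_t$ throughout the window. Also, $\|w-w'\|\le2r\beta$ by (14). Projections onto $K-U_t$ do not increase the distance to $w'$, so

$$\|w_t-w'\|\le2r\beta+o(1)\quad\text{for all }t\ge\hat t\text{ in the window}.$$

By (16), property (a) applies to $K$. Since $B_\delta\subseteq K$, it gives $\ell_{t_K}\ge\delta-o(1)$. Hence $w_t=w_T=o(1)$ whenever $\ell_t\le\delta-\eta/4$. The window contains such times because $P_{\delta-\eta/2}\ne\varnothing$. It follows that $\|w'\|\le2r\beta+o(1)$ and, for large $k$,

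$$\|w_t\|\le4r\beta+o(1)<a\qquad\text{for all }t\ge\hat t.$$

Consequently, $\|y_t\|<\delta+2a<r$ for $t\ge\hat t$, so only the cut can be active. Each $\nu_t$ with $t>\hat t$ is then a nonnegative multiple of $y_t+re$, and $\langle\nu_t,e\rangle\ge0$. Therefore $\langle w_t,e\rangle\ge\langle w_T,e\rangle=o(1)$ for all $t\ge\hat t$.

Finally, take times with $(\ell_t,U_t)\to(\delta+\eta/2,\xi)$. They eventually come after $\hat t$, because $s>\delta+\eta/2$. At these times,

$$\langle y_t,e\rangle=\langle w_t,e\rangle+\langle U_t,e\rangle\ge\delta+\eta/2-o(1),$$

which contradicts $y_t\in K$. Steps 4 and 5 prove that $\Sigma_r=\partial B_r$ for every $r>0$.

**Step 6: Identification of $c$.** Let $K\in\mathcal K$ have Chebyshev center $z$ and inradius $r_K$. For small $\theta>0$, condition (13) holds with $a=\theta$ and $r'=r_K-\theta$. Apply (c) with $I=(r_K-2\theta,r_K-\theta)$.

Since $P_s\supseteq\partial B_s$, (14) and convexity give $w+B_s\subseteq K+B_\theta$. Comparing support functions yields $w+B_{r_K-3\theta}\subseteq K$. As $\theta\downarrow0$, uniqueness of the largest inscribed ball forces $w\to z$. Since $\|c(K)-z\|\le\|w-z\|$ by (14), we conclude that $c(K)=z$. ∎
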